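# Bundle Method for Lower-C¹ Functions under the Kurdyka–Łojasiewicz Inequality: A Sharp Convergence Criterion

Claude

*Autonomous unpublished manuscript*

We determine when the Kurdyka–Łojasiewicz (KL) inequality forces the serious iterates of the nonconvex bundle method with downshifted tangents to converge to a single point. For lower-C¹ data, a feasible start, a bounded level set and a constraint qualification, finite length follows from two integral conditions on the lower-C¹ modulus and the KL gauge. When these two scalar functions are definable in an o-minimal structure, both conditions are necessary. If one fails, there is an unconstrained problem in ℝ³ on which the method, run without second-order term or recycled planes, has a circle of accumulation points. For lower-$C^{1,\alpha}$ data with Łojasiewicz exponent $\theta$, the criterion is $\theta<\alpha$. A variant of the method that uses the modulus needs neither integral condition.

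*Keywords:* Nonsmooth optimization, constrained optimization, bundle method, lower-C¹ function, Kurdyka–Łojasiewicz inequality

## 1. Introduction

Bundle methods minimize a nonsmooth function by means of a polyhedral model built from subgradients. Without convexity, tangents need not lie below the function, and a classical remedy due to Mifflin [12] is to shift them down. Combined with proximity control [15, 13], this gives algorithms whose accumulation points are all critical. Dao [7] proved such a result for the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)\le 0,\ \ x\in\mathbf C, \tag{1}$$

where $\mathbf C\subset\mathbb R^n$ is closed and convex, $h$ is lower-C¹, and $f$ is lower-C¹ or upper-C¹. He singled out convergence to one point as a remaining difficulty, and obtained it when the critical set is totally disconnected.

The usual tool for removing such a hypothesis is the Kurdyka–Łojasiewicz (KL) inequality [10]. It gives finite length for gradient methods with Armijo steps [1] and for many proximal methods [3]. For bundle methods on weakly convex functions, convergence was proved under an error bound by Atenas, Sagastizábal, Silva and Solodov [2], and under the KL inequality by Xu, Li and Pong [19]. Beyond weak convexity, Noll [14] obtained a single limit for subgradient-oriented descent under a strengthened KL condition, and showed that the ordinary condition does not ensure convergence of that scheme to a critical point. Ríos-Zertuche [16] gave a nonsmooth KL function on which the subgradient method oscillates. These results leave open whether the ordinary KL inequality suffices for the bundle method on the two classes treated in [7].

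We show that it does not, and we find the exact additional condition for the lower-C¹ class. Suppose that tangents to $f$ and $h$ overshoot by at most a multiple of $r\omega(r)$ at distance $r$. Suppose also that the slope of the problem at height $t$ above the limit value is at least a multiple of $\sigma(t)$. The criterion is

$$\text{(D)}\ \ \int_0\frac{\omega(r)}{r}\,dr<\infty,\qquad\qquad \text{(I)}\ \ \int_0\frac{dt}{\omega^{-1}(\varepsilon\sigma(t))}<\infty\ \text{ for every }\varepsilon>0 .$$

With a feasible start, a bounded level set and a constraint qualification, (D) and (I) imply finite length and convergence to a Karush–Kuhn–Tucker point (Theorem 5.1). For $\omega(r)=r$, the weakly convex case, both conditions are automatic. For $\omega(r)=r^\alpha$ and $\sigma(t)=t^\theta$ they reduce to $\theta<\alpha$.

If $\omega$ and $\sigma$ are definable, for instance built from powers and logarithms, and either condition fails, we construct an unconstrained counterexample in $\mathbb R^3$ (Theorem 6.1). This is possible for all values of the parameters of the algorithm, run without second-order term and without recycling planes between serious steps. In particular, the method can fail to converge in each of the following situations:

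- $f$ has a locally ½-Hölder gradient and satisfies $\|\nabla f\|^2\ge m(f-\min f)$ everywhere. Such an $f$ is both lower-C¹ and upper-C¹, and Armijo gradient descent converges on it.
- $f$ is the sum of a convex function and a C¹ function, and its subgradients are bounded away from zero outside the set of minimizers.

These objectives are not claimed to be definable. The criterion describes what follows from $\omega$ and $\sigma$ alone. We also show that when a modulus $\omega$ is known, a small change in the algorithm makes (D) and (I) unnecessary.

Sections 2 and 3 describe the algorithm and the function classes. Section 4 contains the main estimate for the inner loop. Sufficiency of the criterion is proved in Section 5 and necessity in Section 6.

## 2. Progress function and proximity control algorithm

Let $f,h:\mathbb R^n\to\mathbb R$ be locally Lipschitz and let $\mathcal F$ be the feasible set of (1). We assume throughout:

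**(A)** $x^1\in\mathcal F$, and the level set $\{x\in\mathcal F: f(x)\le f(x^1)\}$ is bounded.

At a feasible point $x$, the progress function of [7] is
$$F(y,x)=\max\{f(y)-f(x),\,h(y)\}.$$
If the constraint $h\le0$ is absent, then $F(y,x)=f(y)-f(x)$ and all references to $h$ are dropped. We write $\partial$ for the Clarke subdifferential [5], $\partial_1$ for the one in the first variable, and $N_{\mathbf C}$ for the normal cone. A point $x\in\mathcal F$ is *critical* if $0\in\partial_1F(x,x)+N_{\mathbf C}(x)$. Critical points are F. John points of (1) [7, Lemma 2.1].

Fix $c>0$ and a downshift function $d$. The *standard method* uses $d(r)=r^2$. An *elementary plane* at the serious iterate $x$, drawn at $y$, is an affine function $a+g^\top(\cdot-x)$ with

$$g\in\partial_1F(y,x),\qquad a\le\min\{F(y,x)+g^\top(x-y),\ -c\,d(\|y-x\|)\}. \tag{2}$$

Here $y$ is $x^1$ or a trial step computed so far. Equality in (2) defines a *cutting plane*. A cutting plane drawn at $x$ is an *exactness plane*, denoted $m_0$.

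A *working model* $\phi_k$ is the maximum of $m_0$ and finitely many convex combinations of elementary planes. Planes from earlier outer iterations may thus be recycled, provided (2) holds at the current $x$.

**Algorithm 2.1.** Parameters: $0<\gamma<\tilde\gamma<1$, $\gamma<\Gamma<1$, $\beta>1$, $\kappa>0$, $q>0$, $T>q+\kappa$, and an initial memory element $\tau^\sharp>0$.

**Step 1** (Initialization). Stop if $x=x^j$ is critical. Otherwise choose a symmetric matrix $Q$ with $-qI\preceq Q\preceq qI$ and a working model $\phi_1$. Put $k=1$ and $\tau_1=\min\{T,\max\{\tau^\sharp,\kappa-\lambda_{\min}(Q)\}\}$.

**Step 2** (Tangent program). Let $\Phi_k=\phi_k+\frac12(\cdot-x)^\top Q(\cdot-x)$. Let $y^k$ minimize $\Phi_k+\frac{\tau_k}2\|\cdot-x\|^2$ over $\mathbf C$, and put $\delta_k=-\Phi_k(y^k)$.

**Step 3** (Acceptance test). Put $\rho_k=-F(y^k,x)/\delta_k$. If $\rho_k\ge\gamma$, set $x^{j+1}=y^k$ and start the next outer iteration, with $\tau^\sharp=\tau_k$ if $\rho_k<\Gamma$ and $\tau^\sharp=\tau_k/\beta$ otherwise.

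**Step 4** (Null step). Draw a cutting plane $m_k$ at $y^k$. Choose a working model $\phi_{k+1}\ge\max\{m_0,m_k,m_k^*\}$, where $m_k^*$ is the aggregate plane defined below. Put
$$M_k=\max\{m_0,m_k\}+\tfrac12(\cdot-x)^\top Q(\cdot-x),\qquad \tilde\rho_k=-M_k(y^k)/\delta_k .$$
Set $\tau_{k+1}=\beta\tau_k$ if $\tilde\rho_k\ge\tilde\gamma$, and $\tau_{k+1}=\tau_k$ otherwise. Increase $k$ and return to Step 2.

With $d(r)=r^2$ this is [7, Algorithm 5.1] for a feasible start, with recycling governed by (2).

We always have $Q+\tau_kI\succeq\kappa I$. Optimality in Step 2 gives

$$\mathbf g_k:=(Q+\tau_kI)(x-y^k)\in g_k^*+N_{\mathbf C}(y^k)\quad\text{for some } g_k^*\in\partial\phi_k(y^k). \tag{3}$$

The *aggregate plane* is $m_k^*=\phi_k(y^k)+g_k^{*\top}(\cdot-y^k)$. It is a convex combination of the planes active at $y^k$, hence of elementary planes.

By (2), $\phi_k(x)=0$ and $\partial\phi_k(x)\subset\partial_1F(x,x)$. At a noncritical $x$ it follows that $y^k\ne x$ and $\delta_k>0$. Every serious step is therefore feasible and satisfies

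$$f(x^j)-f(x^{j+1})\ge\gamma\delta_k. \tag{4}$$

## 3. Lower-C¹ functions and the Kurdyka–Łojasiewicz inequality

A *modulus* is a concave increasing homeomorphism $\omega$ of $[0,\infty)$. We put $\Omega(r)=r\omega(r)$. A locally Lipschitz function $f$ is *$\omega$-semiconvex* if for each bounded set $B$ there is a constant $M$ with

$$f(z)\ge f(y)+g^\top(z-y)-M\,\Omega(\|z-y\|)\qquad(y,z\in B,\ g\in\partial f(y)). \tag{5}$$

A function is lower-C¹ on $\mathbb R^n$ in the sense of [18] if and only if it is $\omega$-semiconvex for some modulus. Indeed, (5) implies the characterization in [7, Lemma 7.4(iii)]. Conversely, that characterization and compactness give a modulus $\omega_i$ on the ball of radius $i$, and $\sum_i2^{-i}\omega_i/\omega_i(1)$ serves for all balls. In particular, $\omega$-semiconvex functions are Clarke regular. The choice $\omega(r)=r^\alpha$, $0<\alpha\le1$, gives the lower-$C^{1,\alpha}$ functions of [6].

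By concavity, $\omega(r)/r$ is nonincreasing, $\Omega(\lambda r)\le\lambda^2\Omega(r)$ for $\lambda\ge1$, and $\omega\le\Omega'\le2\omega$ almost everywhere. The substitution $t=\Omega(r)$ therefore shows that

$$\text{(D)}\iff\int_0\frac{dt}{\Omega^{-1}(t)}<\infty,\qquad\text{whereas}\qquad\int_0\frac{dt}{\omega(\Omega^{-1}(t))}<\infty\ \text{ always.} \tag{6}$$

A *gauge* is a continuous nondecreasing function $\sigma:(0,\infty)\to(0,\infty)$ for which $\psi(t)=\int_0^tdu/\sigma(u)$ is finite. Problem (1) has the *KL property with gauge $\sigma$* at $x^*\in\mathcal F$ if, for some $m>0$,

$$\operatorname{dist}\big(0,\partial_L(f+i_{\mathcal F})(y)\big)\ge m\,\sigma\big(f(y)-f(x^*)\big) \tag{7}$$

for all $y\in\mathcal F$ near $x^*$ with $f(y)>f(x^*)$. Here $i_{\mathcal F}$ is the indicator function and $\partial_L$ is the limiting subdifferential [17]. This is the usual KL inequality, with desingularizing function $\psi/m$. We also use the constraint qualification

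**(CQ)** $h(x^*)<0$, or $0\notin\partial h(x^*)+N_{\mathbf C}(x^*)$.

When a modulus $\omega$ for $f$ and $h$ is known, we consider a second algorithm, the *matched method*. It is Algorithm 2.1 with $d=\Omega$ and one extra instruction after Step 2.

**Step 2′.** If $\delta_k<\Omega(\|y^k-x\|)$, set $\tau_{k+1}=\beta\tau_k$ and $\phi_{k+1}=\phi_k$, increase $k$, and return to Step 2.

Nonquadratic locality terms have been used before, for example in [11]. We analyze the two methods together.

## 4. Analysis of the inner loop

In this section $f$ and $h$ are $\omega$-semiconvex and either method is used. We write $u\lesssim v$ if $u\le Cv$ for a constant $C$ independent of the iteration counters and of the scale $\ell$ introduced below. We write $u\asymp v$ if $u\lesssim v\lesssim u$.

Comparing $y^k$ with $x$ in the tangent program gives $m_0(y^k)+\frac\kappa2\|y^k-x\|^2\le0$. By (A), all trial steps thus lie in a fixed ball $B$. We enlarge $B$ to contain all points within distance 2 of the level set.

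Subgradients of a maximum are convex combinations of subgradients of the active functions. Hence (5) holds on $B$ for all the functions $F(\cdot,x^j)$ with one constant $M$. For bounded $r$ we have $r^2\lesssim d(r)\lesssim\Omega(r)$.

**Lemma 4.1.** *Write $m_k^*$ as a convex combination, with weights $\lambda_i$, of elementary planes drawn at points $y_i$. Put $r=\|y^k-x\|$. Then*

$$m_k^*(z)\ge-\delta_k-\|\mathbf g_k\|\,\|z-x\|\qquad(z\in\mathbf C), \tag{8}$$

$$\delta_k\ge\max\Big\{c\sum_i\lambda_id(\|y_i-x\|),\ \ \frac{\kappa+\tau_k}2r^2,\ \ \frac{\|\mathbf g_k\|^2}{2(q+\tau_k)}\Big\}. \tag{9}$$

*Moreover, there is a constant $N\ge1$ such that, whenever $\tau_{k+1}>\tau_k$,*

$$\delta_k\le N\Omega(r),\qquad \tau_kr\le N\omega(r),\qquad\|\mathbf g_k\|\le N\omega(r). \tag{10}$$

*Proof.* Put $u=x-y^k$ and $P=Q+\tau_kI$. For $z\in\mathbf C$, (3) gives
$$m_k^*(z)\ge\phi_k(y^k)+\mathbf g_k^\top(z-y^k)=-\delta_k+\tfrac12u^\top Pu+\tfrac{\tau_k}2r^2+\mathbf g_k^\top(z-x).$$
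This proves (8). Now take $z=x$ and use the inequalities
$$m_k^*(x)\le-c\sum_i\lambda_id(\|y_i-x\|),\qquad P\succeq\kappa I,\qquad \|Pu\|^2\le(q+\tau_k)u^\top Pu.$$
They give (9).

If the parameter is increased in Step 2′, then $\delta_k<\Omega(r)$. If it is increased in Step 4, then $\tilde\rho_k-\rho_k>\tilde\gamma-\gamma$. By (5), the tangent drawn at $y^k$ has value at most $M\Omega(r)$ at $x$. Its downshift is therefore at most $M\Omega(r)+c\,d(r)$, and
$$(\tilde\gamma-\gamma)\delta_k<F(y^k,x)-M_k(y^k)\le M\Omega(r)+c\,d(r)+\tfrac q2r^2\lesssim\Omega(r).$$
This proves the first bound in (10). The second follows from $\tau_kr^2\le2\delta_k$, and the third from $\|\mathbf g_k\|\le(q+\tau_k)r$. □

The next result is the main estimate. Suppose that, at some scale $\ell$, the true progress function allows a decrease well above the error in (5). Then every working model must predict a decrease of order at least $d(\ell)$.

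**Proposition 4.2.** *There is a constant $K>0$ with the following property. Let $x$ be a noncritical serious iterate, let $0<\ell\le1$, and suppose that*

$$\text{some } z\in\mathbf C\text{ satisfies }\ \|z-x\|\le2\ell\ \text{ and }\ F(z,x)\le-K\Omega(\ell). \tag{11}$$

*Then, at every counter $k$ of the inner loop at $x$,*
$$\tau_k\lesssim\frac{\omega(\ell)^2}{d(\ell)}\qquad\text{and}\qquad\delta_k\gtrsim d(\ell).$$

*Proof.* For both choices of $d$ and every $r\ge0$,
$$\Omega(r)\le\Omega(\ell)\Big(1+\frac{d(r)}{d(\ell)}\Big),\qquad\Omega(2\ell+r)\le9\big(\Omega(\ell)+\Omega(r)\big).$$
Elementary planes lie below the corresponding tangents. Thus (5) gives
$$F(z,x)\ge m_k^*(z)-M\sum_i\lambda_i\Omega(\|z-y_i\|).$$
Combining these inequalities with (8), (9) and (11), we obtain
$$K\Omega(\ell)\le\delta_k+2\ell\|\mathbf g_k\|+9M\Omega(\ell)\Big(2+\frac{\delta_k}{c\,d(\ell)}\Big).$$
If $\delta_k<d(\ell)$ and $\|\mathbf g_k\|\le N\omega(\ell)$, the right side is at most $K_0\Omega(\ell)$, where $K_0$ does not depend on $K$. Choose $K>K_0$. Then, for every $k$,

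$$\delta_k\ge d(\ell)\qquad\text{or}\qquad\|\mathbf g_k\|>N\omega(\ell). \tag{12}$$

Note that $1\lesssim\omega(\ell)/\ell\lesssim\omega(\ell)^2/d(\ell)$. Consider a counter $k$ with $\tau_{k+1}>\tau_k$, and put $r=\|y^k-x\|$. If $r\ge\ell$, then (10) gives $\tau_k\le N\omega(\ell)/\ell$. If $r<\ell$, then (10) excludes the second alternative in (12). In that case $N\Omega(r)\ge\delta_k\ge d(\ell)$, so
$$\tau_k\le N\frac{\omega(r)^2}{\Omega(r)}\le N^2\frac{\omega(\ell)^2}{d(\ell)}.$$
Since $\tau_1\le T$ and each increase is by the factor $\beta$, the asserted bound on $\tau_k$ holds for all $k$. Finally, (9) and (12) yield
$$\delta_k\ge\min\Big\{d(\ell),\frac{\omega(\ell)^2}{2(q+\tau_k)}\Big\}\gtrsim d(\ell).\qquad\square$$

For the standard method the following statement is contained in [7]. We give a short proof that also covers the matched method. The argument for constant $\tau_k$ is the classical one of [9].

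**Proposition 4.3.** *Every inner loop is finite. If there are infinitely many serious iterates, all their accumulation points are critical.*

*Proof.* Let $\bar x\in\mathcal F$ be noncritical. By separation, there is $v\in\mathbf C$ with $g^\top(v-\bar x)<0$ for all $g\in\partial_1F(\bar x,\bar x)$. By regularity, this set contains $\partial f(\bar x)$, and also $\partial h(\bar x)$ if $h(\bar x)=0$. Upper semicontinuity of the subdifferentials and the mean value theorem give $b>0$ such that
$$F(x+\mu(v-x),x)\le-b\mu$$
for all feasible $x$ near $\bar x$ and all small $\mu>0$. Since $\Omega(\ell)=o(\ell)$, condition (11) holds with one fixed $\ell$ for all feasible $x$ near $\bar x$.

Suppose the inner loop at $x$ is infinite. Taking $\bar x=x$, Proposition 4.2 shows that $\tau_k$ is eventually constant and that $\inf_k\delta_k>0$. Let $V_k\le0$ be the optimal value of the tangent program. By (3), the program has the same solution and value when $\phi_k$ is replaced by $m_k^*$. Since $\phi_{k+1}\ge m_k^*$, for large $k$ we get
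$$V_{k+1}\ge V_k+\tfrac\kappa2\|y^{k+1}-y^k\|^2.$$
Thus $V_{k+1}-V_k\to0$ and $y^{k+1}-y^k\to0$.

On the other hand, $\tilde\rho_k<\tilde\gamma$ for large $k$, which gives $\Phi_{k+1}(y^k)\ge\Phi_k(y^k)+(1-\tilde\gamma)\delta_k$. The models are uniformly Lipschitz on $B$, so $V_{k+1}\ge V_k+(1-\tilde\gamma)\delta_k-o(1)$. This is a contradiction.

If a noncritical $\bar x$ were an accumulation point, Proposition 4.2 and (4) would make $f$ decrease by a fixed amount infinitely often. This contradicts (A). □

## 5. Convergence of the outer loop

**Theorem 5.1.** *Let $f$ and $h$ be $\omega$-semiconvex and assume (A). Suppose the sequence of serious iterates is infinite and has an accumulation point $x^*$ at which (CQ) and the KL property with gauge $\sigma$ hold. Assume one of the following.*

(i) *The standard method is used, and (D) and (I) hold.*

(ii) *The matched method is used.*

*Then $\sum_j\|x^{j+1}-x^j\|<\infty$, the sequence $x^j$ converges to $x^*$, and $x^*$ is a Karush–Kuhn–Tucker point of (1).*

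We first turn the KL inequality into condition (11). The first step is the familiar passage from a slope bound to a distance bound; compare [4].

**Lemma 5.2.** *Assume (CQ) and (7) at $x^*$. There is $\varepsilon>0$ such that every feasible $x$ close enough to $x^*$, with $t=f(x)-f(x^*)>0$, satisfies (11) for*
$$\ell=\ell(t):=\min\{\omega^{-1}(\varepsilon\sigma(t/2)),\ \Omega^{-1}(\varepsilon t)\}.$$

*Proof.* We may assume $m\le1$ in (7). For fixed $\varepsilon$, we have $\ell\to0$ as $x\to x^*$. Put $\lambda=m\sigma(t/2)/2$, and let $z_0$ minimize $f+\lambda\|\cdot-x\|$ over the points of $\mathcal F$ within distance $\ell$ of $x$.

If $\|z_0-x\|=\ell$, then $f(z_0)\le f(x)-\lambda\ell$. Otherwise the sum rule [17, Exercise 10.10] gives $\operatorname{dist}(0,\partial_L(f+i_{\mathcal F})(z_0))\le\lambda$, and (7) forces $f(z_0)-f(x^*)<t/2$. In both cases,
$$f(z_0)-f(x)\le-\min\{\lambda\ell,t/2\}\le-\frac m{2\varepsilon}\Omega(\ell).$$
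If $h(x^*)<0$, the point $z=z_0$ satisfies (11) for $x$ near $x^*$, provided $\varepsilon\le m/(2K)$.

Let $h(x^*)=0$. By (CQ) and separation, there are $v\in\mathbf C$ and $b>0$ such that $h(y+\mu(v-y))\le h(y)-b\mu$ for $y$ near $x^*$ and small $\mu>0$. Put
$$z=z_0+\mu(v-z_0),\qquad \mu=K\Omega(\ell)/b.$$
Then $z\in\mathbf C$ and $h(z)\le-K\Omega(\ell)$. Both $\|z-z_0\|$ and $|f(z)-f(z_0)|$ are at most $C\Omega(\ell)$, with $C$ independent of $\varepsilon$. Choose $\varepsilon$ so that $m/(2\varepsilon)\ge K+C$. For $x$ close to $x^*$ we also have $C\Omega(\ell)\le\ell$, and (11) follows. □

*Proof of Theorem 5.1.* The numbers $t_j=f(x^j)-f(x^*)$ decrease strictly to zero. Put $s_j=\|x^{j+1}-x^j\|$. An accepted step satisfies $\delta_k\gtrsim d(s_j)$, by (9) for the standard method and by Step 2′ for the matched method. By (4), Proposition 4.2 and Lemma 5.2, there is $R>0$ such that

$$t_j-t_{j+1}\gtrsim\max\{d(\ell(t_j)),\,d(s_j)\}\qquad\text{whenever }\|x^j-x^*\|<R. \tag{13}$$

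The function $d(r)/r$ is nondecreasing. Hence $W(t)=d(\ell(t))/\ell(t)$ is nondecreasing, and the maximum in (13) is at least $s_jW(t_j)$. For the indices in (13) we obtain

$$s_j\le C\int_{t_{j+1}}^{t_j}\frac{dt}{W(t)}. \tag{14}$$

In case (i), $W=\ell$, and $1/W$ is integrable at zero by (D), (I) and (6). In case (ii),
$$W(t)=\min\{\varepsilon\sigma(t/2),\ \omega(\Omega^{-1}(\varepsilon t))\},$$
and $1/W$ is integrable by (6) and the definition of a gauge.

Choose $j_0$ with $\|x^{j_0}-x^*\|+C\int_0^{t_{j_0}}dt/W(t)<R$. By induction, $\|x^j-x^*\|<R$ and (14) hold for all $j\ge j_0$. Summing (14) gives finite length, so $x^j\to x^*$. The limit is critical by Proposition 4.3, and (CQ) excludes a zero multiplier for $f$. □

**Corollary 5.3.** *In Theorem 5.1, let $\omega(r)=r^\alpha$ with $0<\alpha\le1$, and $\sigma(t)=t^\theta$ with $0\le\theta<1$. The standard method converges if $\theta<\alpha$, and the matched method converges for every $\theta$. In these cases put*
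$$\nu=\max\Big\{\frac\theta\alpha,\frac1{1+\alpha}\Big\},$$
*and let $\xi=2\nu$ for the standard method and $\xi=(1+\alpha)\nu$ for the matched method. Then $f(x^j)-f(x^*)$ tends to zero linearly if $\xi=1$, and is $O(j^{-1/(\xi-1)})$ if $\xi>1$.*

*Proof.* Condition (D) holds, and (I) is equivalent to $\theta<\alpha$. Since $\ell(t)\asymp t^\nu$, (13) gives $t_j-t_{j+1}\gtrsim t_j^\xi$ for large $j$. For $\xi=1$ this is linear convergence. For $\xi>1$ it implies $t_{j+1}^{1-\xi}-t_j^{1-\xi}\gtrsim1$. □

**Remark 5.4.** The matched method can be used without knowing $\alpha$. Take a modulus equal to $1/\log(1/r)$ near zero. Every lower-$C^{1,\alpha}$ function is semiconvex with this modulus, so Theorem 5.1(ii) covers all $\alpha>0$ and all gauges with one algorithm.

## 6. Divergence of the outer loop

In this section the problem is unconstrained and the parameters of Algorithm 2.1 are arbitrary but fixed. The *basic method* is the standard method with $Q=0$ and no recycling. Thus $\phi_1=m_0$, and the planes of $\phi_{k+1}$ are convex combinations of $m_0,\dots,m_k$. Any aggregation rule allowed by Step 4 may be used.

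*Definable* refers to one fixed o-minimal structure on the real field [8]. The structure generated by the exponential is an example, and it contains all powers and the logarithm. We use the following consequence of definability: near $0^+$, a definable function of one variable is C¹, has constant sign, and has a limit in $[-\infty,\infty]$.

**Theorem 6.1.** *Let the modulus $\omega$ and the gauge $\sigma$ be definable, and suppose that (D) or (I) fails. Then there are a coercive $\omega$-semiconvex function $f:\mathbb R^3\to\mathbb R$, having the KL property with gauge $\sigma$ at every point, and a starting point, such that the accumulation points of the serious iterates of the basic method form a circle.*

*The subdifferential of $f$ is a singleton at every point where the method evaluates it.*

Spiralling trajectories are a classical source of counterexamples; see [1]. Here the KL inequality rules out a spiralling gradient flow, so the spiral must be produced by the null steps. We prescribe the whole run and then modify a convex function to fit it.

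Write points of $\mathbb R^3$ as $(w,\zeta)\in\mathbb R^2\times\mathbb R$. Fix $\bar\gamma\in(\gamma,\Gamma)$, and let $\tau=\min\{T,\max\{\tau^\sharp,\kappa\}\}$ be the first proximity parameter.

**Lemma 6.2.** *Let $x=(w,\zeta)$, let $u\in\mathbb R^2$ be a unit vector, let $s,A>0$, and let*
$$A/\tau=r_1>r_2>\dots>r_{p+1}>0.$$
*Put $y^k=(w+su,\zeta-r_k)$ and $F_k=f(y^k)-f(x)$. Suppose that*

$$\partial f(x)=\{(-\tau su,\,A)\},\qquad\partial f(y^k)=\{(-\tau su,\,-B_k)\}\ \text{ with }B_k>0\quad(k\le p), \tag{15}$$

*and that*

(a) $(A+B_k)r_{k+1}=\max\{B_kr_k-F_k-\tau s^2,\ c(r_k^2+s^2)\}$ *for $k\le p$;*

(b) $B_kr_k-(A+B_k)r_{k+1}-\tau s^2>-\gamma(\tau s^2+Ar_k)$ *for $k\le p$;*

(c) $F_{p+1}=-\bar\gamma(\tau s^2+Ar_{p+1})$.

*If the inner loop of the basic method at $x$ starts with parameter $\tau$, it makes the null steps $y^1,\dots,y^p$ and accepts $y^{p+1}$. The next inner loop also starts with $\tau$.*

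*Proof.* The tangent at $y^k$ has value $F_k+\tau s^2-B_kr_k$ at $x$. By (a), at a point $(w+v,\zeta-r)$ we therefore have
$$m_0=-\tau s\,u^\top v-Ar,\qquad m_k=m_0+(A+B_k)(r-r_{k+1}).$$
The first tangent program has the solution $v=su$, $r=r_1$.

Suppose $y^1,\dots,y^k$ were null steps and $\tau$ is unchanged. Then
$$\max\{m_0,m_k\}\le\phi_{k+1}\le\max\{m_0,\dots,m_k\}.$$
For the lower bound, the tangent program separates in $v$ and $r$, and the optimal $v$ is $su$. The objective decreases in $r$ up to $r_{k+1}$, because $r_{k+1}<A/\tau$. It increases afterwards, because $B_k>0$. Its minimizer is thus $y^{k+1}$. Both bounds equal $m_0$ at this point, so $y^{k+1}$ also solves the program for $\phi_{k+1}$.

At each stage $\delta_k=\tau s^2+Ar_k$. For $k\le p$, condition (b) says that $m_k(y^k)>-\gamma\delta_k$. Since $F_k\ge m_k(y^k)$, we get $\rho_k<\gamma$ and $\tilde\rho_k<\gamma<\tilde\gamma$. So $y^k$ is a null step and $\tau$ is unchanged, which completes the induction. Finally, (c) gives $\rho_{p+1}=\bar\gamma\in(\gamma,\Gamma)$. The step is accepted and $\tau^\sharp=\tau\in[\kappa,T]$. □

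We will mostly choose

$$B_k=\frac{F_k+\tau s^2+Ar_{k+1}}{r_k-r_{k+1}}. \tag{16}$$

With this choice the left side of (b) equals $F_k$, and (a) reduces to

$$(A+B_k)r_{k+1}\ge c(r_k^2+s^2). \tag{17}$$

Call $(\sigma,s)$ an *admissible pair* if $\sigma$ is a definable gauge, $s$ is a definable continuous nondecreasing function with $s(t)\ge t$ near zero, and

$$\sigma(t)\to0,\qquad\frac{s(t)}{\sigma(t)}\to0,\qquad\frac{s(t)\sigma(t)}t\to0\qquad(t\downarrow0). \tag{18}$$

Both functions are *doubling* near zero: $s(2t)\lesssim s(t)$ and $\sigma(2t)\lesssim\sigma(t)$. Indeed, the two ratios have limits, and a limit greater than 2 would contradict $t\le s(t)\le\sigma(t)$.

Below, $t_1>0$ is taken sufficiently small. Implied constants do not depend on $t_1$, and $o(1)$ is uniform in $j$ and $k$ as $t_1\downarrow0$.

**Lemma 6.3.** *Let $(\sigma,s)$ be admissible and let $D>0$. Put $s_j=s(t_j)$ and $t_{j+1}=t_j-Ds_j^2$. For small $t_1$, we have $t_j\downarrow0$ and $t_{j+1}\ge t_j/2$, and there are points $w_j\in\mathbb R^2$ with*
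$$\|w_j\|=1+\psi(t_j),\qquad\|w_{j+1}-w_j\|=s_j,\qquad\|w_i-w_j\|\ge s_i/2\quad(i<j).$$
*If $\int_0dt/s(t)=\infty$, the accumulation points of $w_j$ form the unit circle.*

*Proof.* By (18), $s(t)^2=o(t)$, which gives the assertions about $t_j$. Put $R_j=1+\psi(t_j)$. Then $R_j-R_{j+1}\asymp s_j^2/\sigma(t_j)=o(s_j)$. We can therefore place $w_{j+1}$ counterclockwise from $w_j$, at distance $s_j$, with angular increment $\chi_j=(1+o(1))s_j$.

Let $i<j$. There are three cases.

- If $\chi_i+\dots+\chi_{j-1}\le\pi$, then $\|w_i-w_j\|\ge2\sin(\chi_i/2)\ge s_i/2$.
- If $t_j\le t_i/2$, then $R_i-R_j\ge t_i/(2\sigma(t_i))\ge s_i$ by (18).
- Otherwise $s_k\asymp s_i$ for $i\le k<j$, and $\sum_{k=i}^{j-1}s_k\ge1$. Hence
$$R_i-R_j\ge\frac{D}{\sigma(t_i)}\sum_{k=i}^{j-1}s_k^2\gtrsim\frac{s_i}{\sigma(t_i)},$$
so $R_i-R_j\ge s_i$ for small $t_1$.

Finally, $\sum_js_j=\sum_j(t_j-t_{j+1})/(Ds_j)\asymp\int_0^{t_1}dt/s(t)$. If this is infinite, the angles tend to infinity with increments tending to zero, while $R_j\to1$. □

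The first example is continuously differentiable. It rests on the invariance of the KL inequality under bi-Lipschitz changes of variables.

**Proposition 6.4.** *Let $(\sigma,s)$ be admissible, with $\sigma(t)\lesssim\omega(s(t))$ near zero, and put $D=\bar\gamma(\tau+5c)$. There is a coercive $f\in C^1(\mathbb R^3)$ with minimum value zero such that*

(i) *$\|\nabla f(x)-\nabla f(x')\|\lesssim\omega(\|x-x'\|)$ on bounded sets;*

(ii) *$\|\nabla f(x)\|\gtrsim\sigma(f(x))$ whenever $f(x)>0$ is small;*

(iii) *from a suitable start, the basic method generates $x^j=(w_j,\zeta_j)$ with $f(x^j)=t_j$, where $w_j,t_j$ are as in Lemma 6.3 and $\zeta_j$ converges.*

*If $\sigma(t)=t^\theta$ with $0<\theta<1$, then (ii) holds on all of $\mathbb R^3$.*

*Proof.* **The convex function.** After changing $\sigma$ away from zero, we may assume that it is C¹ on $(0,\infty)$ and that $\psi$ is unbounded. No change is needed for $t^\theta$. Put
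$$Z=\{(w,\zeta):\|w\|\le1,\ |\zeta|\le1\},\qquad f_0=\psi^{-1}(\operatorname{dist}(\cdot,Z)).$$
This function is convex, coercive and C¹, and $\|\nabla f_0\|=\sigma(f_0)$ outside $Z$. By (18) and doubling, if $t=f_0(x)>0$ is small, then

$$t/2\le f_0\le2t\quad\text{on the ball of radius }s(t)\text{ about }x. \tag{19}$$

The quotient $t\sigma'(t)/\sigma(t)$ has a limit at zero, which is finite by doubling. Also $\psi(t)\ge t/\sigma(t)$. At a small level $t$, the local Lipschitz constant of $\nabla f_0$ is therefore

$$\lesssim\sigma(t)\sigma'(t)+\frac{\sigma(t)}{\psi(t)}\lesssim\frac{\sigma(t)^2}t\lesssim\frac{\sigma(t)}{s(t)}. \tag{20}$$

**The points.** Fix $\mu\in[\frac12,1)$ with $\mu/(1-\mu)\ge4c/\tau$. At outer iteration $j$, use the notation of Lemma 6.2 with
$$s=s_j,\qquad u=(w_{j+1}-w_j)/s_j,\qquad A=\sigma(t_j).$$
Note that $s=o(A)$. Put $r_k=\mu^{k-1}A/\tau$ for $k\le p$, where $p$ is the last index for which this number is at least $s$. Then $s\le r_p<2s$. Put $r_{p+1}=5cs^2/A=o(s)$.

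Set $\zeta_1=0$ and $\zeta_{j+1}=\zeta_j-r_{p+1}$, so that $y^{p+1}=x^{j+1}$. The total decrease of $\zeta_j$ is at most $5c\,\psi(t_1)/D$. Hence $\zeta_j$ converges, and all the prescribed points have $|\zeta|<1/2$.

The points $y^1,\dots,y^{p+1}$ lie on the vertical line through $w_{j+1}$, at mutual distances at least $(1-\mu)s_j$. Surround each by a closed ball of radius $\eta s_j$, and surround $x^1$ by a ball of radius $\eta s_1$. By Lemma 6.3 and doubling, these balls are pairwise disjoint for a small fixed $\eta>0$. By (19), they miss $Z$ and accumulate only on $Z$.

**The values and gradients.** We prescribe $f=f_0$ at all these points, except at the last null step of each inner loop. There we prescribe
$$f(y^p)=f_0\big(y^p+\tfrac14\eta s_je_j\big),\qquad e_j=(w_{j+1}/\|w_{j+1}\|,\,0).$$
Thus $F_k=-Ds^2$ for $k\ne p$, whereas $F_p>0$ and $F_p\asymp As$. We prescribe the gradients by (15) and (16). This gives
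$$B_k=\Big(\frac\mu{1-\mu}+o(1)\Big)A\quad(k<p),\qquad B_p\asymp A.$$

We now check the hypotheses of Lemma 6.2. For $k<p$, the inequalities $A\ge\tau r_k$ and $r_k\ge s$ give
$$(A+B_k)r_{k+1}=\Big(\frac\mu{1-\mu}+o(1)\Big)Ar_k\ge2cr_k^2\ge c(r_k^2+s^2).$$
For $k=p$, we have $Ar_{p+1}=5cs^2\ge c(r_p^2+s^2)$. This proves (17), and hence (a). Condition (b) holds because $F_k\ge-Ds^2>-\gamma Ar_k$. Condition (c) is the definition of $D$.

**Realization of the data.** Let $\chi$ be a smooth function with compact support in the open unit ball, equal to 1 on the ball of radius $1/2$. Given a matrix $L$ and a vector $b$ with $\|b\|\le1/4$, apply the time-one flow of the field $\chi(x)Lx$, and then that of $\chi(x)b$. The resulting diffeomorphism is the identity outside the unit ball, maps $0$ to $b$, and has derivative $e^L$ at $0$. For bounded $L$, its first two derivatives and those of its inverse are uniformly bounded.

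Place a translated and rescaled copy of such a map in each of our balls. Take $b=e_j/4$ at $y^p$, and $b=0$ at the other points. In each ball, the prescribed gradient and the gradient of $f_0$ at the image of the center have comparable norms. A rotation and a bounded dilation take the latter to the former. We can therefore take for $L$ a bounded sum of a skew-symmetric matrix and a multiple of $I$.

Let $H$ be the resulting map, equal to the identity outside the balls, and put $f=f_0\circ H$. This function has all the prescribed values and gradients, so Lemma 6.2 gives (iii).

Outside $Z$, the matrices $DH$ and $DH^{-1}$ are uniformly bounded. Hence
$$\|\nabla f(x)\|\asymp\|\nabla f_0(H(x))\|=\sigma(f(x)),$$
which proves (ii). By (19), $f\asymp f_0$. It follows that $f$ is coercive and C¹, with zero gradient on $Z$.

It remains to prove (i). Only a neighborhood of $Z$ matters, since $\nabla f$ is locally Lipschitz outside $Z$. At a point with $f_0=t$ small, we have $\|D^2H\|\lesssim1/s(t)$. Together with (20), this bounds the local Lipschitz constant of $\nabla f$ by a multiple of $\sigma(t)/s(t)$.

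Let $t=f_0(x)\ge f_0(x')$ with $t>0$, and put $r=\|x-x'\|$. If $r\ge s(t)$, then
$$\|\nabla f(x)-\nabla f(x')\|\lesssim\sigma(t)\lesssim\omega(r).$$
If $r<s(t)$, then (19), doubling and the concavity of $\omega$ give
$$\|\nabla f(x)-\nabla f(x')\|\lesssim\frac{\sigma(t)}{s(t)}\,r\lesssim\frac{\omega(s(t))}{s(t)}\,r\le\omega(r).\qquad\square$$

The second example shows that no gauge can compensate for the failure of (D).

**Proposition 6.5.** *Let $\omega$ be a definable modulus for which (D) fails. There is a coercive function $f=f_0+f_1$ on $\mathbb R^3$, with $f_0$ convex and $f_1\in C^1$, such that*

(i) *$\|\nabla f_1(x)-\nabla f_1(x')\|\lesssim\omega(\|x-x'\|)$;*

(ii) *$\operatorname{dist}(0,\partial f)$ is bounded away from zero outside the set of minimizers;*

(iii) *from a suitable start, the accumulation points of the serious iterates of the basic method form a circle.*

*Proof.* The quotient $\omega(r)/r^{1/12}$ has a limit at zero, and this limit is infinite because (D) fails. Put $s(t)=\Omega^{-1}(t)$. Then $t\le s(t)\le t^{12/13}$ near zero, so the pair $(\sqrt t,s)$ is admissible. By (6), $\int_0dt/s(t)=\infty$.

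Choose $A\in(0,1]$ so small that
$$8cA\le\tau,\qquad D:=\frac{\bar\gamma\tau}{(1-\bar\gamma)A}\ge4c.$$
Apply Lemma 6.3 to this pair and this $D$, and put
$$x^j=(w_j,t_j),\qquad f_0(w,\zeta)=\max\{A\zeta,-\zeta\}+\max\{\|w\|-2,0\}.$$
The accumulation points of $x^j$ form a circle. We will keep the values of $f_0$ at all evaluation points and change only the gradients.

**The inner loop.** Fix $j$, and write $t=t_j$, $s=s_j$ and $u=(w_{j+1}-w_j)/s$. Then $t=s\omega(s)=o(s)$. Start from $r_1=A/\tau$. As long as $r_k>s^{1/3}$, put
$$B_k=1,\qquad r_{k+1}=\frac{c(r_k^2+s^2)}{1+A}\le\frac{r_k}4.$$
Let $l$ be the first index with $r_l\le s^{1/3}$. Then $r_l\ge\frac c2s^{2/3}$. Complete the sequence by
$$r_{l+1}=s^{1/4}r_l,\qquad r_{l+2}=s,\qquad r_{l+3}=Ds^2,\qquad p=l+2,$$
so that $y^{p+1}=x^{j+1}$. For $l\le k\le p$, define $B_k$ by (16).

For all $k\le p$ we have $r_k\ge s>t$, so $F_k=r_k-(1+A)t$. For $l\le k\le p$ we have $r_{k+1}/r_k\lesssim s^{1/12}\le\omega(s)$, and also $t/r_k\le\omega(s)$. Therefore

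$$|B_k-1|\lesssim\omega(s)\qquad(k\le p). \tag{21}$$

For $k<l$, condition (a) holds because
$$B_kr_k-F_k-\tau s^2\le2t\le cs^{2/3}\le cr_k^2.$$
For the three remaining indices, (17) follows from $B_k\ge1/2$, $r_k\ge s$ and
$$r_l^2\le s^{1/12}r_{l+1},\qquad r_{l+1}^2\le s^{1/6}r_{l+2},\qquad c(r_p^2+s^2)=2cs^2\le\tfrac12r_{p+1}.$$
For every $k\le p$ we have $r_{k+1}\le r_k/4$ and $B_k=1+o(1)$. The left side of (b) is thus at least $(\frac12-o(1))r_k>0$. Condition (c) reads $AD=\bar\gamma(\tau+AD)$, which holds by the choice of $D$.

**Realization of the data.** Surround each null step of iteration $j$ by a closed ball of radius $\eta s_j$, and surround $x^j$ by one of radius $t_j/2=o(s_j)$. By Lemma 6.3 and the spacing of the $r_k$, these balls are pairwise disjoint for a small fixed $\eta$. They miss the plane $\zeta=0$ and lie in $\{\|w\|<2\}$.

At the center $a$ of a ball of radius $\varrho$, the gradient required by (15) differs from $\nabla f_0(a)$ by a vector $v_a$ with $\|v_a\|\lesssim\omega(\varrho)$. At a null step this follows from (21). At $x^j$ it follows from $\|v_a\|=\tau s_j$ and $s_j\le t_j^{1/12}\le\omega(t_j)$. With the cutoff $\chi$ used above, put
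$$f_1(x)=\sum_a\chi\Big(\frac{x-a}{\varrho}\Big)\,v_a^\top(x-a).$$

The supports are disjoint and the radii tend to zero, so the series converges in C¹. Between two points at distance $r$, the gradient of each term varies by at most a multiple of $\omega(\varrho)\min\{1,r/\varrho\}\le\omega(r)$. At most two terms contribute, which proves (i). Lemma 6.2 gives (iii).

For small $t_1$ we have $\|\nabla f_1\|\le A/2$. Since $f_1$ vanishes on the plane $\zeta=0$, it follows that $|f_1|\le A|\zeta|/2$. The minimizers of $f$ are therefore the points $(w,0)$ with $\|w\|\le2$. If $\zeta\ne0$, the last component of every subgradient has absolute value at least $A/2$. If $\zeta=0$ and $\|w\|>2$, its $w$-component has norm 1. This proves (ii). □

*Proof of Theorem 6.1.* If (D) fails, use Proposition 6.5. The resulting function is $\omega$-semiconvex. It has the KL property with every gauge, because gauges are bounded near zero.

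Now suppose that (D) holds and that (I) fails for some $\varepsilon>0$. Then $\sigma(t)\to0$. Put
$$s(t)=\max\{t,\ \omega^{-1}(\varepsilon\sigma(t))\},$$
so that $\sigma\lesssim\omega(s)$. By definability, $s$ coincides near zero with one of the two entries of the maximum. In either case $\int_0dt/s(t)=\infty$.

The quotients $s/\sigma$ and $s\sigma/t$ have limits in $[0,\infty]$ at zero. If the first limit were positive, $1/s$ would be integrable, because $1/\sigma$ is. If the second were positive, then $\Omega(s(t))\gtrsim t$, and $1/s$ would be integrable by (D) and (6). Both limits are therefore zero, and $(\sigma,s)$ is admissible.

Proposition 6.4 and Lemma 6.3 now give the example. The KL property holds at its minimizers by Proposition 6.4(ii), and at all other points because the gradient does not vanish there. In both constructions, (15) shows that the subdifferentials at the evaluation points are singletons. □

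**Corollary 6.6.** *Let $0<\alpha\le1$ and $0\le\theta<1$. The serious iterates of the basic method converge for every coercive lower-$C^{1,\alpha}$ function on $\mathbb R^3$ with Łojasiewicz exponent $\theta$, from every starting point, if and only if $\theta<\alpha$.*

*If $\theta\ge\alpha$, there is a counterexample with a locally $\alpha$-Hölder gradient that satisfies $\|\nabla f\|\ge m(f-\min f)^\theta$ on all of $\mathbb R^3$.*

*Proof.* Sufficiency is Corollary 5.3. If $\theta\ge\alpha$, apply Proposition 6.4 with $\omega(r)=r^\alpha$, $\sigma(t)=t^\theta$ and $s(t)=t$. □

**Remark 6.7.** If $\alpha/(1+\alpha)<\theta<\alpha<1$, the pair $(t^\theta,t^{\theta/\alpha})$ is admissible. Proposition 6.4 then gives a run with $t_{j+1}=t_j-Dt_j^{2\theta/\alpha}$. In this range, the rate for the standard method in Corollary 5.3 is therefore attained.

**Remark 6.8.** In Proposition 6.4 no tangent is actually shifted, and the proximity parameter never changes. The same run therefore occurs for any proximal bundle method that has the same acceptance test, keeps $\tau$ fixed, empties the bundle at serious steps, updates the model as in Step 4, and leaves a tangent unchanged when its linearization error is at least $c\|y-x\|^2$.

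## 7. Conclusion

The KL inequality alone does not guarantee a single limit for the bundle method with downshifted tangents, on either lower-C¹ or upper-C¹ functions. For lower-C¹ data, under (A) and (CQ), conditions (D) and (I) restore finite length. For definable moduli and gauges they are exactly what the basic method needs, and for powers they amount to $\theta<\alpha$. When a modulus is known, using it in the downshift and in the proximity control removes both conditions.
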